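# The price of independent priors in maximum a posteriori testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the limits of maximum a posteriori (MAP) tests for the sign of a feature $\langle\varphi,u^\dagger\rangle$ in a linear inverse problem with Gaussian white noise. The forward operator $T$ is compact and injective, and $u^\dagger$ satisfies a spectral source condition. We determine the supremum of the power of level-$\alpha$ MAP tests over all priors, Gaussian or not, with independent coefficients in the singular basis. Their loss in signal-to-noise ratio against the optimal regularized test is bounded over all truths if and only if $\varphi\in\operatorname{ran}T^*$. We find its exact worst-case order when the minimal norm of an approximate solution of $T^*\Phi=\varphi$ follows a power law. For $\varphi\notin\operatorname{ran}T^*$ we also show that diagonal Gaussian priors, calibrated as by Kretschmann and Werner (2025), fail to approach the optimal power at every alternative, contrary to a theorem of that paper. A truth-dependent rank-one perturbation of the covariance attains this power exactly.

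## 1 Introduction

### 1.1 Set-up

Let $T:\mathcal X\to\mathcal Y$ be a linear operator between infinite-dimensional real separable Hilbert spaces. We observe
$$Y=Tu^\dagger+\sigma Z$$
with Gaussian white noise $Z$ and known $\sigma>0$. Given $\varphi\in\mathcal X\setminus\{0\}$, the task is to test
$$H:\langle\varphi,u^\dagger\rangle\le0\qquad\text{vs.}\qquad K:\langle\varphi,u^\dagger\rangle>0 .$$
The following assumption is in force throughout.

**Assumption 1.**

1. $T$ is compact and injective with dense range. It has the singular system $(\tau_k,e_k,f_k)_{k\in\mathbb N}$ with $\tau_1\ge\tau_2\ge\dots$
2. $u^\dagger=Aw$ with $\|w\|\le1$, where $Ae_k=\lambda_ke_k$ and $\lambda_1\ge\lambda_2\ge\dots>0$.

Dense range is no restriction, because data orthogonal to $\operatorname{ran}T$ are pure noise. The Hölder source condition of [9] is the case $A=\rho(T^*T)^{\nu/2}$. The level of a test always refers to the truths in $H$ that satisfy Assumption 1. We fix $\alpha\in(0,1)$, denote the standard normal distribution function by $Q$, and set
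$$\beta_\sigma(s):=Q\big(Q^{-1}(\alpha)+s/\sigma\big).$$

### 1.2 Inference for linear features

The regularized test of Kretschmann, Wachsmuth and Werner [8] with probe element $\Phi\neq0$ rejects if $\langle Y,\Phi\rangle$ exceeds
$$c(\Phi):=\sigma\|\Phi\|Q^{-1}(1-\alpha)+\|A(\varphi-T^*\Phi)\|.\tag{1.1}$$
Its level is at most $\alpha$. Its power is $\beta_\sigma(-J(\Phi))$, where
$$J(\Phi):=\frac{\|A(\varphi-T^*\Phi)\|-\langle Tu^\dagger,\Phi\rangle}{\|\Phi\|}.$$
Under $K$, the functional $J$ has a minimizer $\Phi^\dagger$, which defines the *optimal regularized test* [8, Theorem 3.2].

The optimality of linear tests between convex hypotheses is classical [3, 6]. Armstrong and Kolesár [1] used it to bound the gain from directing power at particular alternatives. These works optimize over all procedures. We ask how much of the optimal power remains when the test has to come from a prior with a given structure.

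### 1.3 Bayesian tests

The MAP test of Kretschmann and Werner [9] rejects if the posterior probability of $K$ exceeds $1/2$. For a prior $\mathcal N(m_0,C_0)$, they show that this happens exactly when
$$\langle Y,\Phi_{\rm MAP}\rangle>\langle m_0,T^*\Phi_{\rm MAP}-\varphi\rangle,\qquad \Phi_{\rm MAP}(C_0)=(TC_0T^*+\sigma^2\mathrm{Id})^{-1}TC_0\varphi .\tag{1.2}$$
They choose $m_0$ so that the critical value is (1.1).

Let $F$ be the set of *diagonal* covariances, given by $C_0e_k=\rho_ke_k$ with summable $\rho_k>0$. For simple singular values, these are the covariances that commute with $T^*T$. The last theorem of [9, Section 2.2] (Theorem 2.11 in the preprint of 12 December 2024) asserts that
$$\inf_{C_0\in F}J(\Phi_{\rm MAP}(C_0))=J(\Phi^\dagger),\tag{1.3}$$
provided that $\langle T^*\Phi^\dagger,e_k\rangle=0$ implies $\langle\varphi,e_k\rangle=0$. Non-Gaussian priors are left there as a topic for future work.

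We call a Borel probability measure on $\mathcal X$ a *product prior* if the coefficients $\langle U,e_k\rangle$ are independent under it. The coefficients may, for example, have Gaussian, Laplace, heavy-tailed or spike-and-slab distributions. Product priors are common in the study of posterior contraction for inverse problems [7, 12].

### 1.4 Our contribution and structure of the paper

Our main contribution is a lower bound for the loss of all product priors, even those tuned with knowledge of $u^\dagger$.

In Section 2 we compute their power envelope and show that non-Gaussian product priors gain nothing over Gaussian ones (Theorem 2.3). We then prove that (1.3) holds if and only if $T^*\Phi^\dagger=\varphi$, that is, only when the optimal test is unregularized. In all other cases, a diagonal covariance plus a rank-one term reproduces the optimal test exactly (Theorem 2.4).

In Section 3 we construct, for every $\varphi\notin\operatorname{ran}T^*$, truths near the boundary of the source set at which the optimal power tends to $1$ while the envelope of the product priors tends to $\alpha$ (Theorem 3.2 and Corollary 3.3). The underlying bound is sharp up to constants under a power law assumption (Corollary 3.7). We also treat the truths that are most favourable for diagonal priors with calibration (1.1) (Theorem 3.8). Under regular variation, we find exact asymptotic efficiencies inside the source set (Theorem 3.9).

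Section 4 evaluates the bounds in examples, including two test problems from [9]. Section 5 contains an outlook.

## 2 Power envelopes of MAP tests

We use the singular bases to identify $\mathcal X$ and $\mathcal Y$ with $\ell^2$, and write
$$M:=TA=\operatorname{diag}(t_k),\qquad t_k:=\tau_k\lambda_k,\qquad b:=A\varphi,\qquad \psi_k:=\frac{b_k}{t_k}=\frac{\varphi_k}{\tau_k}.$$
Then $\varphi\in\operatorname{ran}T^*$ if and only if $\psi\in\ell^2$. After changing signs of basis vectors and rescaling $\varphi$ and the data, we may assume
$$\varphi_k\ge0\ \text{ for all }k,\qquad\|b\|=1,\qquad t_1=1 .$$
For a sequence $x$, we write $x_{\le n}$ and $x_{>n}$ for its truncations and $x_\pm$ for its positive and negative parts.

A truth is described by its source element $w$ and has feature size $\xi=\xi(w):=\langle b,w\rangle$. Let $W_H$ and $W_K$ be the parts of the closed unit ball on which $\xi\le0$ and $\xi>0$, respectively. The *residual* and the *margin* of a probe element are
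$$a(\Phi):=b-M\Phi,\qquad G_w(\Phi):=\langle w,M\Phi\rangle-\|a(\Phi)\| .$$
Thus $-J(\Phi)=G_w(\Phi)/\|\Phi\|$ and
$$G_w(\Phi)=\xi-N_w(a(\Phi)),\qquad N_w(a):=\|a\|+\langle w,a\rangle\in[0,2\|a\|].$$

**Lemma 2.1.** *Let $\|w\|\le1$. If $G_w(\Phi)>0$, then $\|\Phi\|>1/2$. Moreover, for $a\ne0$, $\hat a:=a/\|a\|$ and $g\in\ell^2$,*
$$N_w(a)\ge\tfrac12\|a\|\,\|w+\hat a\|^2,\tag{2.1}$$
$$N_w(a+g)\le2N_w(a)+\|g\|^2/\|a\|.\tag{2.2}$$

*Proof.* A positive margin gives $\|M\Phi\|>\|b-M\Phi\|\ge1-\|M\Phi\|$, and $\|M\|=1$. Inequality (2.1) follows from $\|w+\hat a\|^2\le2+2\langle w,\hat a\rangle$. Since $2\|a\|\|a+g\|\le\|a\|^2+\|a+g\|^2$, we have
$$N_w(a+g)\le N_w(a)+\langle w+\hat a,g\rangle+\frac{\|g\|^2}{2\|a\|}.$$
By Young's inequality and (2.1), the middle term is at most $N_w(a)+\|g\|^2/(2\|a\|)$. ∎

For $\Gamma\subseteq\ell^2$ and $w\in W_K$, the best signal-to-noise ratio within $\Gamma$ is $S_\Gamma(w)/\sigma$, where
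$$S_\Gamma(w):=\sup_{\Phi\in\Gamma\setminus\{0\}}\frac{G_w(\Phi)}{\|\Phi\|}.$$
We write $S_{\rm diag}\le S_{\rm ind}\le S_{\rm opt}$ for the three choices
$$\mathcal B:=\{\Phi\in\ell^2:0\le\Phi_k\le\psi_k\},\qquad \Gamma_+:=\{\Phi\in\ell^2:\Phi_k\ge0,\ \Phi_k=0\text{ if }b_k=0\},\qquad\ell^2 .$$

For $C_0\in F$, formula (1.2) gives
$$(\Phi_{\rm MAP})_k=\psi_k\frac{\tau_k^2\rho_k}{\tau_k^2\rho_k+\sigma^2}.$$
These probe elements form a dense subset of $\mathcal B$: approximate the first $n$ entries by choosing $\rho_1,\dots,\rho_n$, and take $\rho_k=\varepsilon2^{-k}$ for $k>n$. Hence (1.3) is the statement $S_{\rm diag}(w)=S_{\rm opt}(w)$. For $\Phi\in\mathcal B$ we have $0\le a(\Phi)_k\le b_k$, so that
$$\langle a(\Phi),b\rangle\ge\|a(\Phi)\|^2\qquad\text{for all }\Phi\in\mathcal B.\tag{2.3}$$

Finally, set
$$h(\Phi):=\max_{v\in W_H}\langle v,M\Phi\rangle,\qquad E_w(\Phi):=\frac{\langle w,M\Phi\rangle-h(\Phi)}{\|\Phi\|}.$$
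The test with probe element $\Phi$ and critical value
$$\sigma\|\Phi\|Q^{-1}(1-\alpha)+h(\Phi)\tag{2.4}$$
has level exactly $\alpha$ and power $\beta_\sigma(E_w(\Phi))$. The next lemma adapts the classical construction of least favourable pairs [1, 3, 6] to cones.

**Lemma 2.2.** *Let $\Gamma\supseteq\Gamma_+$ be a closed convex cone with metric projection $P$, and let $w\in W_K$. Then*
$$S_\Gamma(w)=\sup_{\Phi\in\Gamma\setminus\{0\}}E_w(\Phi)=\min_{v\in W_H}\|PM(w-v)\|>0 .$$
*The supremum defining $S_\Gamma(w)$ is attained at exactly one $\Phi$. For any minimizer $v$, this $\Phi$ is a positive multiple of $PM(w-v)$ and satisfies*
$$h(\Phi)=\langle v,M\Phi\rangle,\qquad\langle a(\Phi),b\rangle=0.\tag{2.5}$$

*Proof.* Let $x=M\Phi$. For $v\in W_H$ and $r\ge0$ we have $\langle v,x\rangle\le\|x-rb\|$. Equality holds for $r=\langle x,b\rangle_+$ and a suitable nonnegative multiple $v$ of $x-rb$. Hence
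$$h(\Phi)=\|x-\langle x,b\rangle_+b\|=\inf_{r>0}\|x-rb\|.$$
The first identity now follows from
$$\frac{G_w(\Phi/r)}{\|\Phi/r\|}=\frac{\langle w,x\rangle-\|x-rb\|}{\|\Phi\|}.\tag{2.6}$$

We use three standard consequences of Moreau's decomposition [2]: $\langle y,Py\rangle=\|Py\|^2$; $\langle y,\Phi\rangle\le\langle Py,\Phi\rangle$ for $\Phi\in\Gamma$; and $y\mapsto\frac12\|Py\|^2$ has gradient $Py$.

Since $MW_H$ is compact, a minimizer $v$ exists. Put $p:=PM(w-v)$. If $p=0$, then $w_k\le v_k$ whenever $b_k>0$, which contradicts $\xi(w)>0$. The first-order condition at $v$ says that $h(p)=\langle v,Mp\rangle$. Therefore $E_w(p)=\|p\|>0$. For any $\Phi\in\Gamma\setminus\{0\}$,
$$E_w(\Phi)\le\frac{\langle M(w-v),\Phi\rangle}{\|\Phi\|}\le\frac{\langle p,\Phi\rangle}{\|\Phi\|}\le\|p\|,$$
with equality only for positive multiples of $p$.

We have $\langle Mp,b\rangle>0$, since otherwise $h(p)=\|Mp\|$ and $E_w(p)\le0$. For $\Phi=p$, expression (2.6) therefore has the unique maximizer $r=\langle Mp,b\rangle$, and $\langle a(p/r),b\rangle=0$. ∎

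In particular, $\Phi^\dagger$ is unique.

### 2.1 Product priors

**Theorem 2.3.** *Let $w\in W_K$ and $\sigma>0$.*

1. *No test of level at most $\alpha$ has power above $\beta_\sigma(S_{\rm opt}(w))$ at $w$.*
2. *The supremum of the power at $w$ over all MAP tests with a product prior and level at most $\alpha$ equals $\beta_\sigma(S_{\rm ind}(w))$. It is approached by Gaussian priors with $C_0\in F$ and critical value (2.4).*

*Proof.* We use the Neyman–Pearson lemma [10] in the following form. If a test rejects with probability at most $\alpha$ when $Y$ has mean $\theta\in\ell^2$, then its power at $w$ is at most $\beta_\sigma(\|Mw-\theta\|)$. Together with Lemma 2.2 for $\Gamma=\ell^2$, this gives the classical first statement.

Consider a product prior with marginals $\pi_k$. The pairs $(U_k,Y_k)$ are independent. A version of the posterior on $\mathbb R^{\mathbb N}$ is therefore the product $\Pi_y$ of the measures
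$$\pi_k(\mathrm du\,|\,y_k)\propto\exp\Big(-\frac{(y_k-\tau_ku)^2}{2\sigma^2}\Big)\pi_k(\mathrm du).$$
By the Cameron–Martin theorem, all laws of $Y$ with mean in $\ell^2$ are equivalent to each other, and hence to the marginal law of $Y$. So the choice of version does not affect any rejection probability. We may thus take the posterior probability of $K$ to be
$$f(y):=\Pi_y\Big\{u:\limsup_{n\to\infty}\sum_{k\le n}\varphi_ku_k>0\Big\}.$$

The family $\pi_k(\cdot\,|\,y_k)$ has a monotone likelihood ratio, so its quantiles are nondecreasing in $y_k$. Coupling all coordinates by their quantile functions shows that
$$f(y)\le f(y')\qquad\text{whenever }y_k\le y'_k\text{ for all }k\text{ with }b_k>0 .$$

Apply Lemma 2.2 to $\Gamma_+$, for which $(Py)_k=(y_k)_+\mathbf 1_{b_k>0}$. With a minimizer $v$, put $\theta:=Mw-PM(w-v)$. Then $\theta_k\le t_kv_k$ whenever $b_k>0$. The rejection probability at mean $\theta$ is therefore at most that at mean $Mv$, which is at most $\alpha$. Since $\|Mw-\theta\|=S_{\rm ind}(w)$, the upper bound follows.

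For $C_0\in F$ we have $T^*\Phi_{\rm MAP}\ne\varphi$, so a suitable $m_0$ in (1.2) produces the critical value (2.4). The positive multiples of these probe elements are dense in $\Gamma_+$, because every finitely supported element of $\Gamma_+$ has a positive multiple in $\mathcal B$. As $E_w$ is continuous and scale invariant, the bound is approached. ∎

The same proof applies if the posterior threshold $1/2$ is replaced by any other value in $(0,1)$.

### 2.2 Attainability of the optimal regularized test

**Theorem 2.4.** *Let $w\in W_K$ and $\sigma>0$.*

1. *$S_{\rm diag}(w)=S_{\rm opt}(w)$ if and only if $T^*\Phi^\dagger=\varphi$. In particular, for $\varphi\notin\operatorname{ran}T^*$, identity (1.3) fails at every $w\in W_K$.*
2. *If $T^*\Phi^\dagger\ne\varphi$, then the optimal regularized test is the MAP test of a Gaussian prior whose covariance is an element of $F$ plus a positive semidefinite operator of rank one.*

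*Proof.* 1. If $T^*\Phi^\dagger=\varphi$, then $\Phi^\dagger=\psi\in\mathcal B$ and equality holds.

Conversely, let $\Phi_n\in\mathcal B\setminus\{0\}$ satisfy $G_w(\Phi_n)/\|\Phi_n\|\to S_{\rm opt}(w)>0$. Since $G_w\le\xi$, the sequence is bounded. A subsequence converges weakly to some $\Phi\in\mathcal B$. Compactness of $M$ and weak lower semicontinuity of the norm give $G_w(\Phi)\ge S_{\rm opt}(w)\|\Phi\|$. As $G_w(0)=-1$, we have $\Phi\ne0$, and so $\Phi=\Phi^\dagger$. Now (2.3) and (2.5) yield $a(\Phi^\dagger)=0$, that is, $T^*\Phi^\dagger=\varphi$.

2. By Lemma 2.2, $\Phi^\dagger=\gamma M(w-v)$ with $\gamma>0$ and $v\in W_H$. Put $r:=\varphi-T^*\Phi^\dagger$ and $a:=Ar=a(\Phi^\dagger)\ne0$. By (2.5),
$$\|a\|=h(\Phi^\dagger)=\langle v,b-a\rangle\le-\langle v,a\rangle,$$
so $v=-\hat a$. The vector $y:=\sigma^2\gamma A(w-v)$ satisfies $Ty=\sigma^2\Phi^\dagger$. By (2.1) and $w\neq v$, it also satisfies
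$$\langle r,y\rangle=\sigma^2\gamma\langle a,w-v\rangle=\sigma^2\gamma N_w(a)>0 .$$
Choose $D\in F$ so small that $z:=y-Dr$ has $\langle z,r\rangle>0$, and define
$$C_0:=D+\frac{\langle z,\cdot\rangle}{\langle z,r\rangle}\,z .$$
This operator is positive definite and of trace class, and $C_0r=y$. Hence $TC_0(\varphi-T^*\Phi^\dagger)=\sigma^2\Phi^\dagger$. By (1.2), this means $\Phi_{\rm MAP}(C_0)=\Phi^\dagger$. Since $r\ne0$, a suitable $m_0$ gives the critical value (1.1). ∎

The formula for $C_0$ is the symmetric rank-one update from quasi-Newton methods [11]. One-dimensional modifications of a prior have also been used to remove bias in semiparametric inference [13].

**Remark 2.5.** The proof of (1.3) in [9] solves $\Phi_{\rm MAP}=\Phi^\dagger$ coordinatewise, which gives
$$\rho_k=\frac{\sigma^2\Phi^\dagger_k}{\tau_k^2(\psi_k-\Phi^\dagger_k)}.$$
It treats these numbers as positive. Unless $T^*\Phi^\dagger=\varphi$, however, we have $\Phi^\dagger\notin\mathcal B$, and at least one of them is negative. The power bounds in [9, Section 3] do not rely on (1.3).

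## 3 Performance of product priors for incompatible features

Lemma 2.1 gives $S_{\rm opt}(w)\le2\xi$. If $\varphi\in\operatorname{ran}T^*$, then $\psi\in\mathcal B$ has margin $\xi$, so
$$S_{\rm opt}(w)\le2\|\psi\|\,S_{\rm diag}(w)\qquad\text{for all }w\in W_K .$$
The loss is thus bounded for such features. **From now on we assume $\varphi\notin\operatorname{ran}T^*$**, which is called the incompatible scenario in [9]. The letters $c,C$ denote positive constants that depend only on $T$, $A$ and $\varphi$ and may change from line to line.

Our bounds involve the smallest norm of a probe element with given accuracy,
$$R(\delta):=\min\{\|\Phi\|:\|a(\Phi)\|\le\delta\},\qquad0<\delta<1 .$$
This is the inverse of the distance function from the theory of approximate source conditions [5]. It is nonincreasing and satisfies $R(\delta)\ge1-\delta$. Moreover, $R(\delta)\to\infty$ as $\delta\to0$, since otherwise a weak limit point would solve $M\Phi=b$.

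**Lemma 3.1.** *The minimum $R(\delta)$ is attained at some $\Phi_\delta\in\mathcal B$, and*
$$S_{\rm diag}(w)\ge\frac{\xi}{2R(\xi/4)}\qquad\text{for all }w\in W_K.\tag{3.1}$$
*If $\delta<1/2$ and $n$ is the smallest index with $\|b_{>n}\|\le2\delta$, then*
$$R(2\delta)\le\|\psi_{\le n}\|\le2R(\delta).\tag{3.2}$$

*Proof.* Clipping each $\Phi_k$ to $[0,\psi_k]$ increases neither $\|\Phi\|$ nor $\|a(\Phi)\|$. This gives the first claim. The margin of $\Phi_{\xi/4}$ is at least $\xi/2$, which proves (3.1).

The left inequality in (3.2) holds because $a(\psi_{\le n})=b_{>n}$. By minimality of $n$,
$$t_n\|\Phi_\delta\|\ge\|(M\Phi_\delta)_{>n-1}\|\ge\|b_{>n-1}\|-\delta\ge\delta .$$
Hence $\|\psi_{\le n}\|\le\|\Phi_\delta\|+\delta/t_n\le2\|\Phi_\delta\|$. ∎

We call (3.1) the *a priori bound*, since its probe element depends on the truth only through $\xi$.

### 3.1 Lower bound for the loss

The loss also depends on how small the individual coefficients of $\varphi$ are. For $0<d\le1$, define
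$$\eta(d):=\min_{k\in\mathbb N}\Big(\psi_k+\frac d{t_k^2}\Big),\qquad\Delta(d):=\sqrt{d\,\eta(d)} .$$
Our normalization gives $d\le\eta(d)\le2$, and thus $d\le\Delta(d)\le\sqrt{2d}$.

**Theorem 3.2.** *Let $\varphi\notin\operatorname{ran}T^*$. For every sufficiently small $d>0$, there is $w_d\in W_K$ with $d\le\xi(w_d)\le Cd$ and*
$$S_{\rm opt}(w_d)=d,\qquad S_{\rm ind}(w_d)\le\frac{Cd}{R(C\Delta(d))},\qquad S_{\rm diag}(w_d)\le\frac{Cd}{R(Cd)} .$$

The idea is to prescribe an optimal probe element of bounded norm that has one negative entry. We then show that a probe element with positive margin can avoid this sign only by having a large norm.

*Proof.* Write $\eta=\eta(d)$ and $\Delta=\Delta(d)$. Let $j=j(d)$ be the smallest index attaining the minimum in $\eta$. Then $\psi_j\le2$ and $d/t_j\le\Delta$. As $d\to0$,
$$\frac d{t_j^2}\le\eta(d)-\inf_k\psi_k\to0,\qquad\text{and hence}\qquad\frac{\Delta}{t_j}\to0.\tag{3.3}$$

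*Step 1: the probe element.* For every finite $I\subset\mathbb N$, there is a finitely supported $\Theta$ that vanishes on $I$ and satisfies
$$\langle M\Theta,b\rangle=1,\qquad\langle\psi,\Theta\rangle\ge4\|\Theta\|^2+4 .$$
To see this, fix $i\notin I$ with $b_i>0$. For a finitely supported unit vector $\zeta$ vanishing on $I\cup\{i\}$, put
$$\Theta:=\zeta+\frac{1-\langle M\zeta,b\rangle}{t_ib_i}\,e_i .$$
Then $\|\Theta\|^2\le1+4/(t_ib_i)^2$. Moreover, $\langle\psi,\Theta\rangle\ge\langle\psi,\zeta\rangle$, which can be made arbitrarily large because $\psi\notin\ell^2$.

Independently of $d$, fix two such vectors with disjoint supports, and two indices outside both supports at which $b$ is positive. Let $\Theta$ be the first of the two vectors with $\Theta_j=0$. Let $i_0$ be one of the two indices that differs from $j$. Define
$$\mu:=1+t_jb_j\in[1,2],\qquad\Phi^*:=\mu\Theta-e_j,\qquad a^*:=a(\Phi^*).$$
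Then $\langle a^*,b\rangle=0$, $a^*_j=b_j+t_j$ and $a^*_{i_0}=b_{i_0}$. Uniformly in $d$,
$$1\le\|\Phi^*\|\le C,\qquad c\le\|a^*\|\le C,\qquad\|M^{-1}\Phi^*\|\le C/t_j .$$
Furthermore,
$$\langle a^*,M^{-1}\Phi^*\rangle=\langle\psi,\Phi^*\rangle-\|\Phi^*\|^2=\mu\langle\psi,\Theta\rangle-\psi_j-\mu^2\|\Theta\|^2-1\ge1.\tag{3.4}$$

*Step 2: the truth.* Set
$$v:=-\frac{a^*}{\|a^*\|}\in W_H,\qquad w=w_d:=v+d\,\frac{M^{-1}\Phi^*}{\|\Phi^*\|}.\tag{3.5}$$
By (3.3) and (3.4), $\|w\|^2\le1-cd+Cd^2/t_j^2<1$ for small $d$. We also have
$$\|w-v\|\le C\Delta,\qquad\xi=d\,\frac{\langle\psi,\Phi^*\rangle}{\|\Phi^*\|}\in[d,Cd].$$
Since $\langle v,M\Phi^*\rangle=\|a^*\|$, the margin of $\Phi^*$ is $d\|\Phi^*\|$. On the other hand, $\|M(w-v)\|=d$. Lemma 2.2 therefore gives $S_{\rm opt}(w)=d$ and $\Phi^\dagger=\Phi^*$.

*Step 3: probe elements with $\Phi_j\ge0$.* Suppose that $\Phi_j\ge0$ and $G_w(\Phi)>0$. Put $a:=a(\Phi)$ and $r:=\|a\|>0$. By (2.1),
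$$\|a+rw\|\le\sqrt{2\xi r}.\tag{3.6}$$
We have $a_j\le b_j$ and $w_j\le v_j\le-ct_j$. The $j$th coordinate of (3.6) thus gives $crt_j\le b_j+\sqrt{Cdr}$. It follows that
$$r\le C\big(\psi_j+d/t_j^2\big)=C\eta .$$
With $\vartheta:=r/\|a^*\|$, we obtain from (3.6) and $\eta\le2$ that
$$\|a-\vartheta a^*\|=\|a+rv\|\le\sqrt{2\xi r}+r\|w-v\|\le C\Delta.\tag{3.7}$$
The $j$th coordinate of (3.7) gives $\vartheta(\psi_j+1)\le\psi_j+C\Delta/t_j$. By $\psi_j\le2$ and (3.3), we conclude that $\vartheta\le3/4$ for small $d$.

The probe element $(\Phi-\vartheta\Phi^*)/(1-\vartheta)$ has residual $(a-\vartheta a^*)/(1-\vartheta)$, whose norm is at most $C\Delta$. Using $\|\Phi\|>1/2$, we find
$$R(C\Delta)\le4(\|\Phi\|+\|\Phi^*\|)\le C\|\Phi\| .$$
Hence $G_w(\Phi)/\|\Phi\|\le\xi/\|\Phi\|\le Cd/R(C\Delta)$. This proves the bound for $S_{\rm ind}$.

*Step 4: probe elements in $\mathcal B$.* Since $\langle v,b\rangle=0$,
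$$\|v_+\|\ge\langle v_+,b\rangle=\langle v_-,b\rangle\ge b_{i_0}^2/\|a^*\|\ge c .$$
As $\|w-v\|\to0$, also $\|w_+\|\ge c$ for small $d$. For $\Phi\in\mathcal B$, the residual $a$ is nonnegative, so $\|w+\hat a\|\ge\|w_+\|$. By (2.1), a positive margin requires $\|a\|\le Cd$, and therefore $\|\Phi\|\ge R(Cd)$. ∎

**Corollary 3.3.** *Let $\varphi\notin\operatorname{ran}T^*$. There are truths in $W_K$, depending on $\sigma$, with the following properties as $\sigma\to0$. The power of the rank-one MAP test of Theorem 2.4 tends to $1$. The supremum of the power of all MAP tests with a product prior and level at most $\alpha$ tends to $\alpha$.*

*Proof.* With $C$ from Theorem 3.2, let $L_\sigma:=R(C\Delta(\sqrt\sigma))$, which tends to infinity. Take $w_d$ with $d:=\min\{\sqrt\sigma,\sigma\sqrt{L_\sigma}\}$. Then $d/\sigma\to\infty$ and $S_{\rm ind}(w_d)/\sigma\le C/\sqrt{L_\sigma}\to0$. Now apply Theorems 2.3 and 2.4. ∎

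**Remark 3.4.** The side condition attached to (1.3) does not prevent this loss. In (3.5), replace $\Phi^*$ by $My$ and $a^*$ by $a(My)$. Here $y$ is close to $M^{-1}\Phi^*$, has no zero entry and satisfies $\langle M^2y,b\rangle=1$. The new truth is arbitrarily close to $w_d$, and it lies in $W_K$ because $\|w_d\|<1$. By Step 2, its optimal probe element is $My$, so the side condition holds. The bounds persist because every $S_\Gamma$ is $1$-Lipschitz in $w$.

**Remark 3.5.** Suppose that $\varphi$ has a vanishing coefficient, and let $j$ be the first such index. Then $j(d)=j$ for small $d$. Hence $\Phi^*$ does not depend on $d$, and a single MAP test is most powerful at all these $w_d$.

Moreover, Step 3 bounds $S_\Gamma(w_d)$ for $\Gamma=\{\Phi:\Phi_j=0\}$. For this cone and a minimizer $v$ from Lemma 2.2, the vectors $Mw-PM(w-v)$ and $Mv$ differ only in coordinate $j$. By the Neyman–Pearson lemma, every test of level at most $\alpha$ that ignores $Y_j$ has power at most $\beta_\sigma(Cd/R(Cd))$ at $w_d$. The 1 sample MAP test of [9, Section 3.2], which selects the scale of a diagonal covariance from the data, ignores $Y_j$. It obeys this bound whenever it is calibrated to have level at most $\alpha$.

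### 3.2 Sharpness of the lower bound

To see whether worse truths exist, we consider
$$\Lambda(d):=\inf\{S_{\rm ind}(w):w\in W_K,\ S_{\rm opt}(w)\ge d\}.$$

**Theorem 3.6.** *Let $\varphi\notin\operatorname{ran}T^*$. For $0<d\le1$,*
$$\Lambda(d)\ge c\,d\inf_{d/8\le\varepsilon\le1/2}\frac{R(\varepsilon)}{R(\varepsilon\Delta(d)/32)} .$$

*Proof.* Let $S_{\rm opt}(w)\ge d$, and put $L:=\|\Phi^\dagger\|$ and $a^\dagger:=a(\Phi^\dagger)$. Then $L>1/2$, $\xi\ge dL$ and $N_w(a^\dagger)\le\xi$.

If $\|a^\dagger\|\le d/8$, then $\|a^\dagger\|\le\xi/4$, and so $R(\xi/4)\le L$. Now (3.1) gives $S_{\rm ind}(w)\ge d/2$. This suffices, since the infimum is at most $1$.

Otherwise, define
$$\varepsilon:=\min\{\|a^\dagger\|,\tfrac12\},\qquad z:=\frac{\varepsilon\eta}{32}\le\frac1{32},\qquad\vartheta:=\frac zL\le\frac1{16},\qquad\delta:=\frac{\varepsilon\Delta}{32}.$$
Let $P$ be the projection onto $\Gamma_+$, which is nonexpansive and commutes with $M$. Put
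$$\Phi:=P\big((1-\vartheta)\Phi_\delta+\vartheta\Phi^\dagger\big),\qquad x:=(1-\vartheta)b+\vartheta M\Phi^\dagger,\qquad g:=x-M\Phi .$$
Then $a(\Phi)=\vartheta a^\dagger+g$ and $\|g\|\le\|x-Px\|+\delta$.

If $(x-Px)_k\ne0$, then $b_k=0$ or $x_k<0$. In both cases,
$$|x_k|\le\vartheta t_k|\Phi^\dagger_k|\qquad\text{and}\qquad\psi_k<2z\le\eta/2 .$$
By the definition of $\eta$, the second inequality forces $t_k^2<2d/\eta$. Therefore
$$\|x-Px\|\le z\sqrt{2d/\eta}=\sqrt2\,\delta,\qquad\|g\|^2\le6\delta^2\le\frac{z\varepsilon d}4 .$$
Inequality (2.2) now yields
$$N_w(a(\Phi))\le2\vartheta\xi+\frac{\|g\|^2}{\vartheta\varepsilon}\le\frac\xi8+\frac{dL}4\le\frac\xi2 .$$
So $\Phi\in\Gamma_+$ has margin at least $dL/2$. Its norm is at most $R(\delta)+z\le2R(\delta)$, which gives $S_{\rm ind}(w)\ge dL/(4R(\delta))$.

Finally, $L\ge R(\varepsilon)$ if $\varepsilon=\|a^\dagger\|$, and $L>1/2\ge cR(\varepsilon)$ if $\varepsilon=1/2$. ∎

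**Corollary 3.7.** *Let $\kappa>0$. If $R(\delta)\asymp\delta^{-\kappa}$ as $\delta\to0$, then*
$$\Lambda(d)\asymp d\,\Delta(d)^\kappa\qquad\text{as }d\to0 .$$
*If only $R(\delta)=\delta^{-\kappa+o(1)}$, then $\Lambda(d)=d^{1+o(1)}\Delta(d)^\kappa$.*

*Proof.* Insert the assumption into Theorems 3.2 and 3.6. For the second statement, note that for small $d$ all arguments of $R$ in these theorems lie in $[d^2/256,1/2]$. ∎

Under the first assumption, $\Lambda(d)\asymp d^{1+\kappa/2}$ if $\inf_k\psi_k>0$. If a single coefficient of $\varphi$ vanishes, then $\Delta(d)\asymp d$ and $\Lambda(d)\asymp d^{1+\kappa}$. In this case the best product prior at $w_d$ improves on the a priori bound (3.1) by at most a constant factor.

### 3.3 Most favourable truths

At the truths $w_d$, the optimal test has $S_{\rm opt}\asymp\xi$ and so detects features of order $\sigma$. Diagonal priors with calibration (1.1) reach this order at no sequence of truths with $\xi\to0$. At best, the accuracy $\xi$ in the a priori bound can be relaxed to $\xi^{1/3}$.

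**Theorem 3.8.** *Let $\varphi\notin\operatorname{ran}T^*$ and $0<\xi\le1/4$. Then*
$$\frac{\xi}{4R(\xi^{1/3}/4)}\le\sup\{S_{\rm diag}(w):\|w\|\le1,\ \langle b,w\rangle=\xi\}\le\frac{\xi}{R((2\xi)^{1/3})}.$$

*Proof.* Let $\Phi\in\mathcal B$ and $a=a(\Phi)$. By (2.3),
$$\|w+\hat a\|\ge\langle w+\hat a,b\rangle\ge\|a\| .$$
Hence $N_w(a)\ge\|a\|^3/2$ by (2.1). A positive margin thus requires $\|a\|\le(2\xi)^{1/3}$, which gives the upper bound.

For the lower bound, take $n$ as in Lemma 3.1 with $\delta=\xi^{1/3}/4$. Put $\Phi:=\psi_{\le n}\in\mathcal B$, $a:=b_{>n}$ and $q:=\|a\|\in(0,\xi^{1/3}/2]$. The vector
$$w:=\xi b+\sqrt{1-\xi^2}\,\frac{q^2b-a}{q\sqrt{1-q^2}}$$
has norm $1$ and feature size $\xi$. Moreover,
$$N_w(a)=\xi q^2+q\Big(1-\sqrt{(1-\xi^2)(1-q^2)}\Big)\le\xi q^2+q\xi^2+q^3\le\frac\xi2 .$$
The claim follows from (3.2). ∎

### 3.4 Truths inside the source set

The truths $w_d$ approach the unit sphere. Away from it, the loss converges to an explicit constant if $R$ is regularly varying.

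**Theorem 3.9.** *Suppose that $R(x\delta)/R(\delta)\to x^{-\kappa}$ as $\delta\to0$, for some $\kappa>0$ and all $x>0$. Let $w^n\in W_K$ converge in norm to $w^0$, where $\|w^0\|<1$ and $\xi(w^0)=0$. Put $\xi_n:=\xi(w^n)$ and*
$$y^{\rm opt}_k:=w^0_k,\qquad y^{\rm ind}_k:=w^0_k\mathbf 1_{b_k>0},\qquad y^{\rm diag}_k:=\min\{w^0_k,0\}\mathbf 1_{b_k>0}.$$
*Then, for $\bullet\in\{\mathrm{opt},\mathrm{ind},\mathrm{diag}\}$,*
$$S_\bullet(w^n)\sim\frac{\kappa^\kappa}{(1+\kappa)^{1+\kappa}}\,\big(1-\|y^\bullet\|^2\big)^{-\kappa/2}\,\frac{\xi_n}{R(\xi_n)} .$$

The proof is given in Appendix A. If no coefficient of $\varphi$ vanishes, product priors are thus asymptotically efficient along such sequences. With calibration (1.1), diagonal priors then have the efficiency
$$\lim_{n\to\infty}\frac{S_{\rm diag}(w^n)}{S_{\rm opt}(w^n)}=\Big(\frac{1-\|w^0\|^2}{1-\|w^0_-\|^2}\Big)^{\kappa/2},$$
which is below $1$ for every $w^0\ne0$.

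## 4 Examples

### 4.1 Polynomial decay

Let $t_k\asymp k^{-s}$ and $\psi_k\asymp k^{p-1/2}$ with $0<p<s$. Then $\|b_{>n}\|\asymp n^{p-s}$ and $\|\psi_{\le n}\|\asymp n^p$. By (3.2), $R(\delta)\asymp\delta^{-\kappa}$ with $\kappa=p/(s-p)$.

Put $q:=(1/2-p)_+$. Minimizing $k^{p-1/2}+dk^{2s}$ gives $\eta(d)\asymp d^{q/(2s+q)}$. Corollary 3.7 yields
$$\Lambda(d)\asymp d^{\,1+\frac{p}{s-p}\cdot\frac{s+q}{2s+q}} .$$
The exponent changes regime at $p=1/2$.

### 4.2 Differentiation and backward heat equation

These two test problems of [9] have the singular functions $\sqrt2\sin(k\pi x)$ on $(0,1)$. Their singular values are proportional to $k^{-2}$ and $\exp(-\pi^2t_0k^2)$, respectively, where $t_0$ is the observation time; see also [4]. As in the incompatible scenario of [9], we take $\nu=1$ and let $\varphi$ be proportional to the indicator function of $[\frac12,\frac12+\frac5{128}]$. Then
$$|\varphi_k|\propto\frac1k\Big|\sin\frac{133\pi k}{256}\,\sin\frac{5\pi k}{256}\Big| .$$
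The sequence $k|\varphi_k|$ is periodic and vanishes exactly at the multiples of $256$. Hence $\Delta(d)\asymp d$, and Remark 3.5 applies.

For differentiation, $\|b_{>n}\|\asymp n^{-5/2}$ and $\|\psi_{\le n}\|\asymp n^{3/2}$, so $R(\delta)\asymp\delta^{-3/5}$. For the heat equation, both $-\log\|b_{>n}\|$ and $\log\|\psi_{\le n}\|$ are asymptotic to $\pi^2t_0n^2$, so $R(\delta)=\delta^{-1+o(1)}$.

The table lists the order of the feature size needed for a fixed power in $(\alpha,1)$ as $\sigma\to0$. It follows from (3.1) and Theorems 2.3, 2.4, 3.2 and 3.8.

| Priors | Truths | Differentiation | Heat equation |
|---|---|---|---|
| Gaussian, diagonal plus rank one | $w_d$ | $\sigma$ | $\sigma$ |
| All product priors | $w_d$ | $\sigma^{5/8}$ | $\sigma^{1/2+o(1)}$ |
| Gaussian, diagonal, calibration (1.1) | most favourable | $\sigma^{5/6}$ | $\sigma^{3/4+o(1)}$ |

For the heat equation, no product prior improves on the exponent $\nu/(\nu+1)=1/2$ of [9, Section 3.1] at the truths $w_d$. A rank-one term in the covariance raises it to $1$. These statements are asymptotic, and the constants may be large because the first vanishing coefficient has index $256$.

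## 5 Conclusion and outlook

Under a spectral source condition, we have determined how much power a MAP test can gain from the choice of a product prior. Non-Gaussian coefficients bring no improvement. For $\varphi\notin\operatorname{ran}T^*$, independence costs an unbounded factor in the worst case, and we have found its exact order when $R$ follows a power law. For such features the optimality statement (1.3) fails, but it becomes true, with the infimum attained, once rank-one perturbations are admitted.

The attainability results concern oracle priors and do not provide a data-driven rule. The lower bound uses independence in the singular basis. It does not cover general hierarchical priors or priors that are independent in another basis, such as wavelets. Whether wavelet product priors suffer a similar loss is open, as is the exact order of $\Lambda$ for general $R$.
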